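# Explicit Symplectic Networks for Analytic Hamiltonians: the Optimal Convergence Rate Is Root-Exponential up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hamiltonian neural network can be built by applying an explicit symplectic partitioned Runge–Kutta (SPRK) method to a separable system with time-dependent weights. A higher order improves the accuracy, but it needs more stages and hence a deeper network. We determine the best outcome of this trade-off for analytic systems on a fixed time interval. We give explicit real coefficients with which $s$ stages reach the error $\exp(-a\sqrt s/\log s)$ for large $s$, where $a>0$ depends on the analyticity bounds but not on the dimension. Conversely, for every $s\ge2$ there is an analytic separable system, with bounds independent of $s$, on which every choice of real coefficients and time nodes leaves an error of at least $\exp(-A\sqrt s\log s)$. The worst-case number of stages needed for accuracy $\varepsilon$ is therefore $(\log 1/\varepsilon)^{2+o(1)}$. For networks with bounded analytic activation and analytic weights, the upper bound also holds for the gradients.

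**Keywords:** Hamiltonian neural network, explicit symplectic integrator, non-autonomous separable system, splitting method, optimal convergence rate.

## 1. Introduction

Hamiltonian networks have symplectic layers, so the Jacobian between two layers always has norm at least one (Galimberti et al., 2023). After feature augmentation they are also universal approximators (Zakwan et al., 2023). Maslovskaya and Ober-Blöbaum (2024) replaced the symplectic Euler method in these networks by explicit SPRK methods of order up to four. One of their aims was to follow the underlying continuous model more closely, while keeping both guarantees and avoiding implicit layers.

This raises the question of how far the approach can go. Every stage of an SPRK method is itself a layer of a Hamiltonian network, so the relevant cost is the total number $s$ of stages. We ask for the smallest error that $s$ stages can achieve when the order, the step sizes and the time nodes are all free.

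The classical compositions of Yoshida (1990) and Suzuki (1990) reach every order, at a cost that is exponential in the order. Balancing the order against the step size gives error bounds of the form $\exp(-a\log^2 s)$; see Berry et al. (2007) for linear problems. Order conditions and order restrictions are treated by Blanes et al. (2024) and Beauchard et al. (2024). The exponential overhead has recently been addressed by Murota et al. (2026) for exponentials of sums of operators. Implicit symplectic methods can converge geometrically (Hall and Leok, 2015). To our knowledge, the optimal rate for explicit symplectic methods has not been determined.

We show that for analytic problems this rate is $\exp(-s^{1/2+o(1)})$. Theorem 1 gives a method with closed-form real coefficients that attains it for nonlinear, non-autonomous systems of any dimension. Theorem 2 shows that the exponent $1/2$ cannot be improved, even if the coefficients are tuned to the problem. Corollary 2 carries the upper bound over to the objective function of the learning problem and its gradient.

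Several ingredients have predecessors.

- We extrapolate in the step size, as in Gragg (1965). Chebyshev nodes and fractional numbers of steps were used for this purpose by Rendon et al. (2024). These methods take linear combinations, which destroy symplecticity.
- We replace the linear combination by an alternating composition. Its cancellation mechanism is closely related to the pulse sequence of Uhrig (2007) and its analysis by Yang and Liu (2008).
- Our fractional steps use a double exponential cut-off (Takahasi and Mori, 1974). They are analysed by interpolating the iterates of a near-identity map, as in Gelfreich and Vieiro (2018).
- The lower bound uses a quantitative form of an idea from the theory of Waring rank: a polynomial that vanishes on a point set is divided by a linear form (Carlini et al., 2012).

## 2. Preliminaries

Throughout, $|\cdot|$ is the maximum norm on $\mathbb C^n$.

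### 2.1 Hamiltonian networks in continuous time

Let $H(q,p,t)=H_1(q,t)+H_2(p,t)$, and put $f=\partial_pH_2$ and $g=-\partial_qH_1$. We consider
$$
\dot q=f(p,t),\qquad \dot p=g(q,t),\qquad t\in[0,1], \tag{1}
$$
and write $z=(q,p)$, $z(0)=z_0$. The continuous Hamiltonian network with activation $\sigma$ is the case
$$
f=W_2^\top\sigma(W_2p+\beta_2)+\eta_2,\qquad g=-W_1^\top\sigma(W_1q+\beta_1)-\eta_1, \tag{2}
$$
where the weights $u=(W_1,W_2,\beta_1,\beta_2,\eta_1,\eta_2)$ depend on $t$.

### 2.2 Explicit SPRK networks and their two clocks

We concatenate all layers and absorb the step sizes into the coefficients. An *$s$-stage SPRK network* for (1) is then
$$
q_i=q_{i-1}+b_i f(p_{i-1},c_i),\qquad p_i=p_{i-1}+B_i\,g(q_i,C_i),\qquad i=1,\dots,s, \tag{3}
$$
with arbitrary real numbers $b_i,B_i,c_i,C_i$. The first update is called a drift and the second a kick. Both are symplectic. The *error* of the network is $|z_s-z(1)|$.

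Our construction uses the nodes
$$
c_i=\sum_{j<i}B_j,\qquad C_i=\sum_{j\le i}b_j \tag{4}
$$
of Maslovskaya and Ober-Blöbaum (2024). This choice amounts to the standard device of adding two time variables (Blanes et al., 2024). Put $\zeta=(q,p,x,y)$ and
$$
v_1=(f(p,y),0,1,0),\qquad v_2=(0,g(q,x),0,1),\qquad v=v_1+v_2 .
$$
The flow $\varphi_\tau$ of $v$, started at $x=y=0$, solves (1). The flows of $v_1$ and $v_2$ are the drift and the kick. Thus drifts advance the clock $x$ and kicks advance the clock $y$.

Let $S_\tau$ be the Störmer–Verlet step: a drift of length $\tau/2$, a kick of length $\tau$, and another drift of length $\tau/2$. It satisfies
$$
S_{-\tau}=S_\tau^{-1},\qquad S_\tau=\varphi_\tau+O(\tau^2).
$$
A composition of $k$ such steps, started at $x=y=0$, is a network (3) with $k+1$ stages and nodes (4).

### 2.3 Analytic problems

**Definition 1.** Let $0<R\le1\le K$. The class $\mathcal P(R,K)$ consists of the initial value problems (1), in all dimensions, with the following properties. The Hamiltonian is smooth on $\mathbb R^{2n+1}$, and the solution exists on $[0,1]$. For every $t\in[0,1]$, the maps $f$ and $g$ extend holomorphically to the polydiscs of radius $R$ about $(p(t),t)$ and $(q(t),t)$, and $|f|,|g|\le K$ there.

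We write $\mathcal E_s(R,K)$ for the infimum, over all real $b_i,B_i,c_i,C_i$, of the supremum of the error of (3) on $\mathcal P(R,K)$.

## 3. The optimal rate of SPRK networks

### 3.1 Extrapolation by composition

The first ingredient recovers one value of a polynomial curve from its other values, using only products and inverses.

**Lemma 1.** *Let $\mathcal A$ be an associative unital algebra over $\mathbb C$, and compute in $\mathcal A[h]/(h^{m+1})$. Let*
$$
G(\theta)=1+\sum_{k=1}^m h^kG_k(\theta),
$$
*where $G_k$ is an even trigonometric polynomial of degree at most $k$ with coefficients in $\mathcal A$. Then, with $\delta=\pi/(m+1)$,*
$$
G(0)=G(\delta)\,G(2\delta)^{-1}\,G(3\delta)\cdots G(2m\delta)^{-1}\,G((2m+1)\delta). \tag{5}
$$

*Proof.* Let $\mathcal T$ be the set of series of this form without the requirement of evenness. It is a group, and it is invariant under translations of $\theta$. The element
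$$
\Lambda(\theta)=G(\theta+\delta/2)^{-1}G(\theta-\delta/2)
$$
of $\mathcal T$ satisfies $\Lambda(-\theta)=\Lambda(\theta)^{-1}$. We construct an even $\Psi\in\mathcal T$ for which the defect
$$
\Delta(\theta)=\Lambda(\theta)\Psi(\theta-\delta)-\Psi(\theta+\delta)
$$
vanishes.

For $\Psi=1$ we have $\Delta=O(h)$. Suppose that $\Psi$ is even and $\Delta=h^k\Delta_k+O(h^{k+1})$ with $k\le m$. Since $\Delta(-\theta)=-\Lambda(\theta)^{-1}\Delta(\theta)$, the coefficient $\Delta_k$ is odd. Hence $\Delta_k=\sum_{l=1}^k d_l\sin l\theta$. As $\sin l\delta\ne0$ for $1\le l\le m$, we may add
$$
-h^k\sum_{l=1}^k\frac{d_l\cos l\theta}{2\sin l\delta}
$$
to $\Psi$. This removes $\Delta_k$, and $\Psi$ remains an even element of $\mathcal T$. After $m$ steps, $\Lambda(\theta)=\Psi(\theta+\delta)\Psi(\theta-\delta)^{-1}$.

Put $\theta_i=\delta/2+2i\delta$. The product $\Lambda(\theta_m)\cdots\Lambda(\theta_0)$ telescopes over a full period of $\Psi$, so it equals $1$. Since $\Lambda(\theta_i)=G((2i+1)\delta)^{-1}G(2i\delta)$, this is (5). ∎

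We shall let $G(\theta)$ describe integration over the time $h$ with a step size proportional to $\sin(\theta/2)$. Then $G(0)$ is the exact flow. Identity (5) writes this flow as a sequence of forward and backward numerical sweeps.

### 3.2 A network with root-exponential convergence

The step sizes required by (5) need not divide $h$. Each sweep must therefore end with a fractional power of a Verlet step, and this power has to be built from Verlet steps as well. Let
$$
\psi(w)=\int_{-\infty}^{w}e^{-\cosh\xi}\,d\xi\Big/\int_{-\infty}^{\infty}e^{-\cosh\xi}\,d\xi .
$$
For an integer $m\ge2$ put
$$
\chi(w)=\psi\Big(\frac{w}{9m}\Big),\qquad M=\lceil 20m\log m\rceil,\qquad \gamma=\frac1{6M},
$$
and define
$$
E_{r,\tau}=S_{\tau\chi(r+M)}\circ S_{\tau\chi(r+M-1)}\circ\dots\circ S_{\tau\chi(r-M)},\qquad U_{r,\tau}=E_{r,\tau}\circ E_{0,\tau}^{-1}. \tag{6}
$$
The map $U_{r,\tau}$ consists of $4M+2$ Verlet steps. In $E_{r,\tau}$ the step size rises slowly from almost $0$ to almost $\tau$, so increasing $r$ by one essentially adds one step $S_\tau$. Lemma 2 in Appendix A shows that $U_{r,\tau}$ acts as the $r$-th power of $S_\tau$ for $r\in[0,1]$, up to an exponentially small error.

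For $j=1,\dots,2m+1$ let
$$
\gamma_j=\gamma\sin\frac{\pi j}{2m+2},\qquad \frac1{\gamma_j}=k_j+r_j,\qquad \tau_j=(-1)^{j+1}\gamma_jh,
$$
with $k_j\in\mathbb N$ and $r_j\in[0,1)$. One layer of the network is
$$
\Phi_h=\Gamma_{2m+1}\circ\dots\circ\Gamma_1,\qquad \Gamma_j=U_{r_j,\tau_j}\circ S_{\tau_j}^{k_j}. \tag{7}
$$
Since $\gamma_j\ge\gamma\min(j,2m+2-j)/(m+1)$, the number of Verlet steps in $\Phi_h$ is
$$
\sum_{j}(k_j+4M+2)=O(Mm\log m)=O(m^2\log^2m). \tag{8}
$$

**Theorem 1.** *There are absolute constants $A_1$ and $m_0$ with the following property. Let $L=\lceil A_1K/R\rceil$ and $m\ge\max(m_0,L+3)$. Then $(\Phi_{1/L})^L$ is an SPRK network with $O(Lm^2\log^2m)$ stages, and its error is at most $2^{L-m}$ on every problem in $\mathcal P(R,K)$.*

*In particular, there are $a>0$ and $s_0$, depending only on $K/R$, such that*
$$
\mathcal E_s(R,K)\le\exp\big(-a\sqrt s/\log s\big)\qquad\text{for } s\ge s_0 .
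$$

Appendix A contains the proof.

**Remark 1.** We do not claim that (7) has a high classical order. The proof shows that it is exponentially close to a map of order $m$, and that map need not be symplectic. The network itself is exactly symplectic.

### 3.3 A barrier for all SPRK networks

The lower bound rests on an oscillator for which the output of every network (3) can be computed in closed form. Let $\Sigma$ be the union of the two circles of radius $1/4$ about $(1\pm\mathrm i)/2$. Its distance from the real axis is $1/4$. On $\mathbb R^4\times\mathbb R^4$ put
$$
Q=q^1+\mathrm iq^2,\qquad P=p^1-\mathrm ip^2,\qquad x=q^3,\qquad y=p^4,
$$
where superscripts on $q$ and $p$ denote components. For $\alpha,\omega\in\Sigma$ consider the autonomous separable Hamiltonian
$$
H_1=-\operatorname{Re}\frac{Q^2}{2(\alpha-x)}-q^4,\qquad H_2=\operatorname{Re}\frac{P^2}{2(\omega-y)}+p^3. \tag{9}
$$
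We start at $P=1/\alpha$, with all other coordinates zero. Hamilton's equations give
$$
\dot Q=\frac{P}{\omega-y},\qquad \dot x=1,\qquad \dot P=\frac{Q}{\alpha-x},\qquad \dot y=1 .
$$
The remaining coordinates $q^4$ and $p^3$ are obtained by quadrature. The solutions are bounded on $[0,1]$ uniformly in $\alpha$ and $\omega$. The vector field is rational, with poles only where $x\in\{\alpha,\bar\alpha\}$ or $y\in\{\omega,\bar\omega\}$. Hence all these problems lie in $\mathcal P(1/8,K_0)$ for an absolute constant $K_0$.

The two clocks are now part of the state. Whatever the nodes are, the network (3) produces $x_i=\sum_{j\le i}b_j$ and $y_i=\sum_{j\le i}B_j$. For a smooth function $\kappa$ on $\mathbb R^2$ define
$$
D(\kappa)=\sum_{i=1}^s\big[\kappa(x_i,y_{i-1})-\kappa(x_{i-1},y_{i-1})\big]-\int_0^1\partial_x\kappa(t,t)\,dt. \tag{10}
$$

**Proposition 1.** *Let $\kappa_{\alpha,\omega}(x,y)=1/((\alpha-x)(\omega-y))$. The error of (3) on problem (9) is at least $|D(\kappa_{\alpha,\omega})|/A_2$, where $A_2$ is an absolute constant.*

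*Proof.* The quantity $Q(\omega-y)+P(\alpha-x)$ is preserved by every drift, by every kick and by the exact flow. Its initial value is $1$. Therefore
$$
I:=\frac{Q}{\alpha-x}=\kappa_{\alpha,\omega}(x,y)-\frac{P}{\omega-y}.
$$
The first expression shows that kicks preserve $I$. The second shows that a drift changes $I$ by the increment of $\kappa_{\alpha,\omega}$. Along the exact solution, $\dot I=\partial_x\kappa_{\alpha,\omega}(t,t)$. Since $I=0$ initially,
$$
D(\kappa_{\alpha,\omega})=\frac{Q_s}{\alpha-x_s}-\frac{Q(1)}{\alpha-1}.
$$
The modulus of the right-hand side is at most $4|Q_s-Q(1)|+16|Q(1)|\,|x_s-1|$, and $Q(1)$ is uniformly bounded. ∎

An accurate network must thus solve a cubature problem in two variables with only $2s$ points. This is the origin of the exponent $1/2$.

**Theorem 2.** *There is an absolute constant $A$ such that the following holds for every $s\ge2$.*

1. *Every $s$-stage network (3) has error at least $\exp(-A\sqrt s\log s)$ on one of the problems (9), which have four degrees of freedom.*
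2. *There is a single autonomous problem in $\mathcal P(1/8,K_0)$, of a dimension depending on $s$, on which every $s$-stage network (3) has error at least $\exp(-A\sqrt s\log s)$.*

Appendix B contains the proof. It makes no assumption on the size or the signs of the coefficients. Together, the two theorems give the main result.

**Corollary 1.** *Fix $R\le1/8$ and $K\ge K_0$. For all large $s$,*
$$
\exp\big(-A\sqrt s\log s\big)\le\mathcal E_s(R,K)\le\exp\big(-a\sqrt s/\log s\big).
$$
*The least number of stages that guarantees the error $\varepsilon$ on $\mathcal P(R,K)$ is $(\log1/\varepsilon)^{2+o(1)}$ as $\varepsilon\to0$.*

**Remark 2.** By part 2 of Theorem 2, training the Butcher tables for the problem at hand cannot improve the worst-case exponent. The barrier concerns networks whose stages evaluate the given $f$ and $g$. It does not cover layers that are retrained to represent other potentials.

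### 3.4 Consequences for the continuous learning problem

Consider the network (2) with weights $u(t,\vartheta)$, where $\vartheta\in\mathbb R^k$ is the vector of trainable parameters. For example, $u$ may be a polynomial in $t$ with coefficients $\vartheta$.

**Corollary 2.** *Let $\sigma$ be bounded and real analytic on $\mathbb R$, and let $u$ be real analytic on $\mathbb R\times\mathbb R^k$. Let $\Omega\subset\mathbb R^{2n}$ and $\Theta\subset\mathbb R^k$ be compact. Then there are $a>0$ and, for all large $s$, an $s$-stage SPRK network such that*
$$
|z_s-z(1)|+\Big\|\frac{\partial z_s}{\partial(z_0,\vartheta)}-\frac{\partial z(1)}{\partial(z_0,\vartheta)}\Big\|\le\exp\big(-a\sqrt s/\log s\big)\qquad\text{on }\Omega\times\Theta .
$$
*The network has the same width and parameters as the continuous model. All its Jacobians $\partial z_j/\partial z_i$, $i<j$, have spectral norm at least one.*

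*Proof.* The trajectories with data in $\Omega\times\Theta$ exist on $[0,1]$ and fill a compact set of points $(z,t,\vartheta)$. The maps $f$ and $g$ are holomorphic and bounded on a complex neighbourhood of this set. By continuous dependence, there is $\varrho>0$ such that the bounds in Definition 1 hold, with common $R$ and $K$, for all complex data within distance $\varrho$ of $\Omega\times\Theta$.

The proof of Theorem 1 does not use that the data are real. It therefore bounds the holomorphic function $z_s-z(1)$ on this neighbourhood. Cauchy's estimate bounds the derivatives, and the constant factors are absorbed by decreasing $a$. Finally, the Jacobians $\partial z_j/\partial z_i$ are symplectic, so they have determinant one and norm at least one. ∎

For a finite training set in $\Omega$ and a $C^2$ loss, the chain rule gives the same rate for the objective function and its gradient, uniformly on $\Theta$. The minimum of the objective over $\Theta$ then converges at this rate too.

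## 4. Conclusion and future work

For analytic separable systems, explicit SPRK networks need $(\log1/\varepsilon)^{2+o(1)}$ stages to reach the accuracy $\varepsilon$ in the worst case. A closed-form composition of Störmer–Verlet steps attains this count in every dimension, and no choice of real coefficients improves the exponent.

The two bounds on $-\log\mathcal E_s$ still differ by a factor of order $\log^2s$. We have not optimized the constants in (7), and we make no claim about its efficiency at moderate accuracy. It also remains open whether the lower bound holds when the kinetic energy is restricted to $p^\top p/2$.

## Appendix A. Proof of Theorem 1

### A.1 Normalization

Fix a point $(q(t),p(t),t,t)$ of the exact solution. Move it to the origin, and measure lengths in units of $R$ and times in units of $R/K$. Then $v_1$, $v_2$ and $v$ are holomorphic and bounded by $1$ on $\{|\zeta|<1\}$. We allow complex times and use three facts.

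**(a)** If $|\zeta|+|\tau|<1$, then $S_\tau(\zeta)$ and $\varphi_\tau(\zeta)$ are defined, are holomorphic in $(\tau,\zeta)$, and lie within $|\tau|$ of $\zeta$. For $S_\tau$, note that drifts and kicks move disjoint sets of coordinates.

**(b)** If $|\zeta|\le1/2$ and $|\tau|<1/2$, then $|S_\tau(\zeta)-\varphi_\tau(\zeta)|\le4|\tau|^2$. Indeed, the difference is bounded by $1$ and has a double zero at $\tau=0$, so the Schwarz lemma applies.

**(c)** On $\{|\tau|\le1/8,\ |\zeta|\le3/4\}$, the map $\varphi_\tau$ is $2$-Lipschitz in $\zeta$, and $S_\tau(\zeta)$ is Lipschitz in $(\tau,\zeta)$ with an absolute constant. This follows from (a) and Cauchy's estimate along complex lines, which does not depend on the dimension.

For $|\operatorname{Im}\xi|\le1$ we have $|e^{-\cosh\xi}|\le e^{-\cosh(\operatorname{Re}\xi)/2}$. Integrating along horizontal lines, we find an absolute constant $A_0\ge2$ such that the entire function $\psi$ satisfies
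$$
|\psi(w)|\le A_0\quad(|\operatorname{Im}w|\le1),\qquad \psi(-w)=1-\psi(w)\le A_0e^{-\cosh(w)/2}\quad(w\ge0).
$$
Since $M-m\ge18m\log m$, it follows that
$$
\chi(-w)=1-\chi(w)\le A_0e^{-m^2/4}\qquad\text{for } w\ge M-m. \tag{11}
$$
Put $h_0=1/(8A_0)$, so that $h_0\le1/16$. From now on $m\ge m_0$, where $m_0$ is a sufficiently large absolute constant.

### A.2 Fractional iterates

Let $l_0,\dots,l_m$ be the Lagrange basis for the nodes $0,1,\dots,m$, and put
$$
V_{r,\tau}(\zeta)=\sum_{k=0}^m l_k(r)\,S_\tau^k(\zeta).
$$

**Lemma 2.** *If $|\zeta|\le1/2$, $|\tau|\le\gamma h_0$ and $r\in[0,1]$, then $|U_{r,\tau}(\zeta)-V_{r,\tau}(\zeta)|\le2\cdot8^{-m}$.*

*Proof.* For complex $w$ with $|w|\le9m$, the moduli of the steps in $U_{w,\tau}$ sum to at most $(4M+2)A_0\gamma h_0\le1/8$. By (a), the function $w\mapsto U_{w,\tau}(\zeta)$ is holomorphic and bounded by $1$ on this disc.

The polynomial $w(w-1)\cdots(w-m)$ has modulus at most $m!$ at $w=r$, and at least $(8m)^{m+1}$ on $|w|=9m$. Hermite's contour formula for the interpolation error gives
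$$
\Big|U_{r,\tau}(\zeta)-\sum_{k=0}^ml_k(r)U_{k,\tau}(\zeta)\Big|\le\frac{2\,m!}{(8m)^{m+1}}\le8^{-m}. \tag{12}
$$

Now let $k\in\{0,\dots,m\}$ and write $S_\tau^k=S_\tau^k\circ E_{0,\tau}\circ E_{0,\tau}^{-1}$. This composition has at most $5M$ steps. We obtain $U_{k,\tau}$ from it by two changes:

- the first $k$ steps of $E_{0,\tau}$ are replaced by steps of size $0$;
- the last $k$ steps, of size $\tau$, are replaced by steps of sizes $\tau\chi(M+1),\dots,\tau\chi(M+k)$.

By (11), each step size changes by at most $A_0e^{-m^2/4}$. All intermediate points of both compositions have norm at most $5/8$. Hence (c) gives
$$
|U_{k,\tau}(\zeta)-S_\tau^k(\zeta)|\le e^{O(M)}e^{-m^2/4}\le16^{-m}.
$$
For $r\in[0,1]$ we have $|l_k(r)|\le\binom mk$, so $\sum_k|l_k(r)|\le2^m$. Together with (12), this proves the lemma. ∎

### A.3 A comparison map of order $m$

For $\mu\in\mathbb C$ define
$$
\Gamma_j^\mu=\big((1-\mu)U_{r_j,\tau_j}+\mu V_{r_j,\tau_j}\big)\circ S_{\tau_j}^{k_j},\qquad \Phi_h^\mu=\Gamma^\mu_{2m+1}\circ\dots\circ\Gamma^\mu_1 .
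$$
Thus $\Phi^0_h=\Phi_h$. We claim that
$$
\Phi_h^1(\zeta)=\varphi_h(\zeta)+O(h^{m+1}). \tag{13}
$$

Let $\mathcal A$ be the algebra of linear differential operators with holomorphic coefficients on the unit polydisc. A holomorphic family of maps $T_h$ with $T_0=\mathrm{id}$ defines an element $T_h^*\in\mathcal A[h]/(h^{m+1})$ through the Taylor expansion
$$
F\circ T_h=T_h^*F+O(h^{m+1})
$$
for holomorphic functions $F$. This element determines the $m$-jet of $T_h$ in $h$ and depends polynomially on that jet. Moreover $(T_h\circ\tilde T_h)^*=\tilde T_h^*\,T_h^*$.

Write $S_h^*=\exp Z(h)$. Since $S_{-h}=S_h^{-1}$, the series $Z(h)=hZ_1+h^3Z_3+\cdots$ is odd. Its first coefficient is $Z_1=v\cdot\nabla$, and $\varphi_h^*=\exp(hZ_1)$.

The element $(S_h^k)^*=\exp(kZ(h))$ is a polynomial in $k$ of degree at most $m$, so Lagrange interpolation reproduces it. Applying it to the coordinate functions, we see that $V_{r,h}$ and $S_h^r$ have the same $m$-jet for every integer $r\ge0$. Thus $V_{r,h}^*=\exp(rZ(h))$ for these $r$. Both sides are polynomials in $r$, so the identity holds for all $r$. Consequently
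$$
(\Gamma_j^1)^*=\exp\big((k_j+r_j)Z(\tau_j)\big)=G(j\delta)^{(-1)^{j+1}},
$$
where $\delta=\pi/(m+1)$ and
$$
G(\theta)=\exp\Big(\sum_{k\text{ odd},\ k\le m}\big(\gamma\sin(\theta/2)\big)^{k-1}h^kZ_k\Big).
$$
Only even powers of $\sin(\theta/2)$ occur, so $G$ satisfies the hypotheses of Lemma 1. By (5),
$$
(\Phi_h^1)^*=(\Gamma_1^1)^*\cdots(\Gamma_{2m+1}^1)^*=G(0)=\varphi_h^*.
$$
This proves (13).

### A.4 The error of one layer

Let $|h|\le h_0$ and $|\mu|\le4^m$, and put $\epsilon_j=(-1)^{j+1}$. We first show that
$$
|\Gamma_j^\mu(\zeta)-\varphi_{\epsilon_jh}(\zeta)|\le2\gamma\qquad\text{for }|\zeta|\le3/8. \tag{14}
$$

The steps of $\Gamma_j$ have modulus at most $\gamma|h|$, and their moduli sum to at most $2|h|\le1/8$. All intermediate points therefore have norm at most $1/2$. We bound the local errors by (b) and transport them with the exact flow, using (c). This shows that $\Gamma_j(\zeta)$ lies within $16\gamma|h|^2$ of $\varphi_{T}(\zeta)$, where $T$ is the sum of the steps:
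$$
T=\epsilon_jh\Big(1-r_j\gamma_j+\gamma_j\sum_{i=-M}^M\big(\chi(i+r_j)-\chi(i)\big)\Big).
$$
The function $\chi$ increases from $0$ to $1$ on the real line, so the last sum lies in $[0,1]$. Hence $|T-\epsilon_jh|\le\gamma|h|$, and
$$
|\Gamma_j(\zeta)-\varphi_{\epsilon_jh}(\zeta)|\le16\gamma|h|^2+\gamma|h|\le\gamma .
$$
By Lemma 2, $|\Gamma_j^\mu(\zeta)-\Gamma_j(\zeta)|\le2\cdot2^{-m}\le\gamma$. This proves (14).

Now let $|\zeta_0|\le1/8$ and $\zeta_j=\Gamma_j^\mu(\zeta_{j-1})$. Suppose that $j$ is even and $|\zeta_j|\le1/4$. Then (14) gives $|\zeta_{j+1}|\le1/4+1/16+2\gamma\le3/8$. Since $\varphi_{-h}\circ\varphi_h=\mathrm{id}$, (14) and (c) also give, for $j<2m$,
$$
|\zeta_{j+2}-\zeta_j|\le6\gamma=1/M .
$$
There are $m$ such pairs of sweeps, and $m/M\le1/8$. By induction, all even iterates have norm at most $1/4$ and all odd iterates have norm at most $3/8$.

Thus $\Phi_h^\mu(\zeta_0)$ is holomorphic in $(h,\mu)$ and bounded by $3/8$ for $|h|\le h_0$ and $|\mu|\le4^m$. We apply the Schwarz lemma once in $\mu$, and once in $h$ using (13):
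$$
|\Phi_h^1(\zeta_0)-\Phi_h^0(\zeta_0)|\le4^{-m},\qquad |\Phi_h^1(\zeta_0)-\varphi_h(\zeta_0)|\le(|h|/h_0)^{m+1}.
$$
It follows that
$$
|\Phi_h(\zeta_0)-\varphi_h(\zeta_0)|\le2^{-m}\qquad\text{for }|\zeta_0|\le1/8,\ |h|\le h_0/2. \tag{15}
$$

### A.5 The error of the network

Take $A_1=2/h_0$. In normalized units, each of the $L$ layers has length $K/(RL)\le h_0/2$. Let $e_i$ be the normalized error in $\zeta$ after $i$ layers. We apply (15) and (c) in the polydisc about the exact solution at time $i/L$. As long as $e_i\le1/8$, this gives
$$
e_{i+1}\le2e_i+2^{-m}.
$$
Since $e_0=0$ and $m\ge L+3$, induction yields $e_i\le(2^i-1)2^{-m}\le1/8$ for all $i\le L$. The error in the original units is at most $R\,2^{L-m}\le2^{L-m}$. The number of stages follows from (8).

For the last assertion of the theorem, take $m=\lfloor a'\sqrt{s/L}/\log s\rfloor$ with a small absolute constant $a'>0$. For large $s$ the network then has at most $s$ stages, and we fill it up with stages whose coefficients are zero. ∎

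## Appendix B. Proof of Theorem 2

Fix a network (3). We construct a rational function $\kappa$ of controlled size for which $D(\kappa)$ is not small. We then write $\kappa$ as a superposition of the kernels $\kappa_{\alpha,\omega}$.

### B.1 Folding the clocks

Let
$$
\lambda(x)=\frac{2(2x-1)}{1+(2x-1)^2}.
$$
This function maps $\mathbb R$ onto $[-1,1]$, with $\lambda(0)=-1$, $\lambda(1)=1$ and $\lambda(\infty)=0$. Its poles are the centres of the two circles in $\Sigma$, and $|\lambda|\le4$ on $\Sigma$.

Put $X_i=\lambda(x_i)$ and $Y_i=\lambda(y_i)$. For a polynomial $F(X,Y)$ let $\hat F(x,y)=F(\lambda(x),\lambda(y))$. A change of variables in (10) gives
$$
D(\hat F)=\sum_{i=1}^s\big[F(X_i,Y_{i-1})-F(X_{i-1},Y_{i-1})\big]-\int_{-1}^1\partial_XF(T,T)\,dT. \tag{16}
$$
The sum involves at most $2s$ points of $[-1,1]^2$, which we call the corners.

### B.2 A test polynomial

Let $d=\lceil\sqrt{2s}\rceil$ and $\ell=X-Y$. Since $(d+1)^2>2s$, there is a nonzero real polynomial
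$$
\Pi(X,Y)=\sum_{j=0}^d\ell^{\,j}\,\Pi_j(Y),\qquad \deg\Pi_j\le d,
$$
that vanishes at all corners. Let $\|\cdot\|$ be the supremum norm on $[-1,1]$, and put $\rho=1/(3072\,d^{10})$. Choose an index $\nu$ that maximizes $\rho^j\|\Pi_j\|$, and scale $\Pi$ so that $\|\Pi_\nu\|=1$. Then
$$
\|\Pi_j\|\le\rho^{\nu-j}\qquad\text{for all }j. \tag{17}
$$
Define
$$
\Pi_+=\sum_{j\ge\nu}\ell^{\,j-\nu}\,\Pi_j(Y),\qquad F=XY\ell\,\Pi_+^2 .
$$

*The values at the corners are small.* At a corner with $|\ell|\le\rho$, (17) gives $|\Pi_+|\le d+1$. At a corner with $|\ell|>\rho$, the equation $\Pi=0$ gives
$$
|\Pi_+|=\Big|\sum_{j<\nu}\ell^{\,j-\nu}\,\Pi_j(Y)\Big|\le\frac{d\rho}{|\ell|}.
$$
In both cases $|F|\le(d+1)^2\rho$. The sum in (16) therefore has modulus at most
$$
2s(d+1)^2\rho\le4d^4\rho=\frac1{768\,d^6}.
$$

*The integral is larger.* On the diagonal, $\partial_XF(T,T)=T^2\Pi_\nu(T)^2$. Markov's inequality gives $\|\Pi_\nu'\|\le d^2$. Hence $|\Pi_\nu|\ge1/2$ on an interval $J\subset[-1,1]$ of length $1/(2d^2)$. Since $\int_JT^2\,dT\ge|J|^3/12$, the integral in (16) is at least $1/(384\,d^6)$. We conclude that
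$$
|D(\hat F)|\ge\frac1{768\,d^6}. \tag{18}
$$

*The polynomial is not too large.* Bernstein's inequality for the growth of a polynomial off $[-1,1]$ gives $|\Pi_j(Y)|\le9^d\|\Pi_j\|$ for complex $Y$ with $|Y|\le4$. With (17) we obtain
$$
\max_{|X|,|Y|\le4}|F|\le128\,(d+1)^2\,(72/\rho)^{2d}=\exp\big(O(d\log d)\big). \tag{19}
$$

### B.3 Return to the oscillators

The polynomial $F$ is divisible by $XY$. In each variable, $\hat F$ is therefore a rational function that vanishes at infinity and has all its poles inside the circles of $\Sigma$. Cauchy's formula in both variables gives, for real $x$ and $y$,
$$
\hat F(x,y)=\frac1{(2\pi\mathrm i)^2}\oint_\Sigma\oint_\Sigma\hat F(\alpha,\omega)\,\kappa_{\alpha,\omega}(x,y)\,d\alpha\,d\omega .
$$
We apply $D$ under the integrals. The length of $\Sigma$ is $\pi$, and $|\lambda|\le4$ on $\Sigma$. Hence (18) and (19) yield
$$
\max_{\alpha,\omega\in\Sigma}|D(\kappa_{\alpha,\omega})|\ge\exp\big(-A_3\sqrt s\log s\big) \tag{20}
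$$
with an absolute constant $A_3$. Together with Proposition 1, this proves part 1.

For part 2, recall that $\Sigma$ has distance $1/4$ from the real axis. The function $(\alpha,\omega)\mapsto D(\kappa_{\alpha,\omega})$ is thus Lipschitz on $\Sigma\times\Sigma$ with a constant $O(s)$ that does not depend on the coefficients of the network. So there is a finite set $\mathcal N_s\subset\Sigma\times\Sigma$, depending only on $s$, on which the maximum of $|D(\kappa_{\alpha,\omega})|$ is at least half the right-hand side of (20), for every $s$-stage network.

Take the direct sum of the problems (9) over $(\alpha,\omega)\in\mathcal N_s$. Because we use the maximum norm, it belongs to $\mathcal P(1/8,K_0)$, and the error of a network on it is the largest of the errors on the summands. Proposition 1 now gives part 2, after increasing $A$ if necessary. ∎
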